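# A resolvent-free hybrid iterative scheme for monotone operators with solid domains and non-linear mappings, and its optimal residual rate in $L^r$

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a hybrid projection scheme for countably many maximal monotone operators and weakly relatively non-expansive mappings with a common solution in a uniformly convex Banach space. Each step evaluates one operator at one point and adds one half-space. No resolvent is used for operators whose domains have interior points. Such operators may be multi-valued and unbounded, and outside the domain a separating functional replaces the value. The iterates converge strongly to the nearest common solution without any smoothness of the norm. The closedness condition on a mapping can be dropped when its fixed point set has interior points.

In a $q$-uniformly convex space, with explicit parameters and polynomially decaying errors, a computable selection of the iterates has residuals $O(n^{-1/(2q)})$ after $n$ evaluations. In infinite-dimensional $L^r$, where $1<r<\infty$ and $q=\max\{2,r\}$, no deterministic or randomized method based on such evaluations has a better worst-case order. This is true even for one Lipschitz convex function and one known hyperplane.

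**Keywords:** Iterative scheme; Metric projection; Maximal monotone operator; Weakly relatively non-expansive mapping; Rate of convergence; Lower bound

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, let $\langle x,f\rangle=f(x)$, and let $N=\{1,2,\dots\}$. The arrow $\to$ means convergence in norm, $\mathbb B(x,r)$ is a closed ball, and $P_K$ is the metric projection onto $K$. The normalized duality mapping is
$$Jx=\{f\in X^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
We fix a selection $jx\in Jx$ and use the Lyapunov functional
$$\phi(x,y)=\|x\|^2-2\langle x,jy\rangle+\|y\|^2 .$$

An operator $A:X\to2^{X^*}$ is monotone if $\langle x-y,a-b\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is maximal monotone if, in addition, it has no proper monotone extension. Its domain is $D(A)$ and its zero set is $A^{-1}0$. A set with non-empty interior is called solid. A mapping $B:X\to X$ with fixed point set $\mathrm{Fix}(B)$ is called

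1. *relatively quasi-non-expansive* if $\mathrm{Fix}(B)\ne\emptyset$ and $\phi(p,Bx)\le\phi(p,x)$ for all $x\in X$ and $p\in\mathrm{Fix}(B)$;
2. *weakly relatively non-expansive* if, in addition, $y_n\to x$ and $y_n-By_n\to0$ imply $Bx=x$. We call this the closedness condition.

Wei and Agarwal [1] considered maximal monotone operators $A_i$ and weakly relatively non-expansive mappings $B_i$, $i\in N$, with a common solution in a uniformly convex and uniformly smooth space. Their scheme is
$$\begin{cases}
y_n=J^{-1}[\alpha_nJx_n+(1-\alpha_n)\sum_{i=1}^\infty a_{n,i}J(J+r_{n,i}A_i)^{-1}J(x_n+e_n)],\\
z_n=J^{-1}[\beta_nJx_n+(1-\beta_n)\sum_{i=1}^\infty b_iJB_iy_n],\\
U_{n+1}=\{v\in U_n:\phi(v,y_n)\le\alpha_n\phi(v,x_n)+(1-\alpha_n)\phi(v,x_n+e_n),\\
\qquad\qquad\phi(v,z_n)\le\beta_n\phi(v,x_n)+(1-\beta_n)\phi(v,y_n)\},\qquad U_1=X,\\
V_{n+1}=\{v\in U_{n+1}:\|x_1-v\|^2\le\|P_{U_{n+1}}(x_1)-x_1\|^2+\lambda_{n+1}\},\\
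x_{n+1}\in V_{n+1}.
\end{cases}\tag{1.1}$$
Theorem 3.1 of [1] states that $\{x_n\}$ converges strongly to a common solution (see Remark 3.10 concerning the weights). Every step of (1.1) needs infinitely many resolvents, and the speed of convergence is examined only by experiments.

Scheme (1.1) descends from the shrinking projection method of Takahashi, Takeuchi and Kubota [2]. Versions of that method under the closedness condition and with non-summable errors appear in [3] and [4], respectively. Recently Uba [5] treated several countable families by activating one member of each per step. That scheme also uses resolvents and a uniformly convex and uniformly smooth space.

Resolvents have been avoided for a single operator. Bruck [6] did so in Hilbert space, and Chidume and Idu [7] treated a bounded maximal monotone operator in a uniformly convex and uniformly smooth space. See also the bundle methods of [8] and the direct method of [9] for a variational inequality in Hilbert space. For one Lipschitz convex function on a bounded convex set in Euclidean space, Davis and Drusvyatskiy [10] showed that $n$ subgradients give a resolvent residual of order $n^{-1/2}$, up to logarithms.

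This leaves three questions about the problem of [1].

1. Can it be solved with one value of one operator per step?
2. Are smoothness of $X$ and the closedness condition needed?
3. What rate holds for every choice of $x_{n+1}\in V_{n+1}$, and can any method do better?

Theorem 3.3 answers the first question affirmatively for operators with solid domains. It needs no smoothness, and no closedness for mappings with solid fixed point sets. Proposition 3.8 shows that neither solidity assumption can simply be deleted. If $X$ is smooth, operators with other domains can be included through their resolvents, so every problem treated in [1] is covered (Corollary 3.7).

For the third question, Theorem 3.4 gives residuals $O(n^{-1/(2q)})$ at selected iterates in $q$-uniformly convex spaces, provided the errors decay at stated rates. Theorem 3.5 and Corollary 3.6 show that this order is optimal for monotone operators in infinite-dimensional $L^r$. In Hilbert space the optimal order is thus $n^{-1/4}$, already for two subdifferentials, in contrast with the order in [10] for one. To our knowledge, neither bound was known for this problem.

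Several ingredients are borrowed. The sets $V_n$ and errors $e_n$ are those of [1]. Half-spaces generated by points of the graph were used to force strong convergence by Solodov and Svaiter [11]. Our averaging step is a form of Bruck's iteration for a resolvent [12], and using small convex combinations of nearby values goes back to Wolfe [13] and to [8]. The lower bound starts from the maximum function of Nemirovski and Yudin [14], with random signs as in [15]. We tilt that function across a hyperplane, and this halves the exponent.

## 2 Preliminaries

The modulus of convexity of $X$ is
$$\delta_X(\epsilon)=\inf\{1-\|x+y\|/2:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\epsilon\},\qquad 0\le\epsilon\le2.$$
The space is uniformly convex if $\delta_X(\epsilon)>0$ for $\epsilon>0$. For $q\ge2$, it is $q$-uniformly convex if $\delta_X(\epsilon)\ge c\epsilon^q$ for some $c>0$. We put $q'=q/(q-1)$. For $1<r<\infty$, the space $L^r$ is $\max\{2,r\}$-uniformly convex.

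The definition of $\phi$ gives $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(v,z)=\phi(v,y)+\phi(y,z)+2\langle v-y,jy-jz\rangle.\tag{2.1}$$

**Lemma 2.1** ([16]) *A uniformly convex Banach space $X$ is reflexive, and $P_K$ is well defined for every non-empty closed convex set $K$. The inverse $J^{-1}:X^*\to X$ is the duality mapping of $X^*$. It is single-valued and uniformly continuous on bounded sets, and it is the gradient of $\frac12\|\cdot\|^2$. In particular, $j$ is injective.*

**Lemma 2.2** *Let $X$ be reflexive and let $A$ be maximal monotone.*

1. ([17, 18]) *For every $x\in X$ there are $u\in X$ and $b\in Au\cap J(x-u)$. If $X$ is smooth and strictly convex, then $(J+A)^{-1}J$ is a single-valued mapping defined on $X$.*
2. ([19]) *If $\Omega=\operatorname{int}D(A)\ne\emptyset$, then $\Omega$ is convex, $D(A)\subset\overline\Omega$, and $A$ is bounded on a neighborhood of each point of $\Omega$.*

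**Lemma 2.3** ([20]) *Let $t_n\ge0$ and $t_{n+1}\le(1-\theta_n)t_n+\theta_n\gamma_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\gamma_n\to0$. Then $t_n\to0$.*

The next lemma is proved in [21] for smooth spaces.

**Lemma 2.4** *Let $X$ be uniformly convex. If $\{u_n\}$ and $\{v_n\}$ are bounded and $\phi(u_n,v_n)\to0$, then $u_n-v_n\to0$.*

*Proof* Arguing with subsequences, we may assume that $\|u_n\|$ and $\|v_n\|$ tend to a common limit $r$. The case $r=0$ is trivial. If $r>0$, then
$$\|u_n+v_n\|\|v_n\|\ge\langle u_n+v_n,jv_n\rangle\to2r^2.$$
Hence $\|u_n+v_n\|\to2r$, and uniform convexity applies. □

**Lemma 2.5** *Let $X$ be uniformly convex. There is a function $\omega:(0,1]\to[0,\infty)$, with $\omega(\theta)\to0$ as $\theta\to0$, such that*
$$\|(1-\theta)s+\theta g\|^2\le(1-\theta)\|s\|^2+2\theta\langle J^{-1}s,g\rangle+\theta\omega(\theta)$$
*for all $s,g$ in the unit ball of $X^*$. If $\delta_X(\epsilon)\ge c\epsilon^q$, one can take $\omega(\theta)=C\theta^{2/q}$, where $C$ depends only on $c$ and $q$.*

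*Proof* Put $h=\theta(g-s)$ and $E=\|s+h\|^2-\|s\|^2-2\langle J^{-1}s,h\rangle$. Then $\|h\|\le2\theta$ and
$$\|s+h\|^2=(1-2\theta)\|s\|^2+2\theta\langle J^{-1}s,g\rangle+E.$$
So we need $E\le\theta\|s\|^2+\theta\omega(\theta)$. By convexity, $E\le2\langle J^{-1}(s+h)-J^{-1}s,h\rangle$, and the first assertion follows from Lemma 2.1.

Now let $\delta_X(\epsilon)\ge c\epsilon^q$. If $s=0$, then $E\le4\theta^2\le4\theta^{1+2/q}$. If $s\ne0$, take unit vectors $u,v$ at which $s+h$ and $s-h$ attain their norms. Put $\epsilon=\|u-v\|$ and $K=(2c)^{1-q'}$. Young's inequality gives
$$\begin{aligned}\|s+h\|+\|s-h\|&=\langle u+v,s\rangle+\langle u-v,h\rangle\\&\le2\|s\|(1-c\epsilon^q)+\epsilon\|h\|\le2\|s\|+K\|s\|^{1-q'}\|h\|^{q'}.\end{aligned}$$
Since $\|s\|\|s-h\|\ge\|s\|^2-\langle J^{-1}s,h\rangle$, we get
$$\|s\|(\|s+h\|-\|s\|)\le\langle J^{-1}s,h\rangle+K\|s\|^{2-q'}\|h\|^{q'}.$$
Also $\|s+h\|^2-\|s\|^2\le2\|s\|(\|s+h\|-\|s\|)+\|h\|^2$. Therefore
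$$E/\theta\le8K\theta^{q'-1}\|s\|^{2-q'}+4\theta\le\|s\|^2+\bigl((8K)^{2/q'}+4\bigr)\theta^{2/q}.$$
The last inequality follows by considering separately the cases $\|s\|^{q'}\ge8K\theta^{q'-1}$ and $\|s\|^{q'}<8K\theta^{q'-1}$. □

## 3 Main results

We list all operators and mappings in one family, indexed by a non-empty set $\Gamma\subset N$. It is the disjoint union of three sets $\Gamma_1,\Gamma_2,\Gamma_3$, some of which may be empty. The following conditions are used.

- $(I_1)$ $X$ is a real uniformly convex Banach space.
- $(I_2)$ For $i\in\Gamma_1$, $A_i$ is maximal monotone with solid domain, and $F_i=A_i^{-1}0$. For $i\in\Gamma_2$, $B_i$ is weakly relatively non-expansive, and $F_i=\mathrm{Fix}(B_i)$. For $i\in\Gamma_3$, $B_i$ is relatively quasi-non-expansive, and $F_i=\mathrm{Fix}(B_i)$ is solid. The set $F=\bigcap_{i\in\Gamma}F_i$ is non-empty.
- $(I_3)$ $e_n\in X$, $e_n\to0$, $\lambda_n\ge0$ and $\lambda_n\to0$.
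- $(I_4)$ $i(n)\in\Gamma$, $\theta_n\in(0,1]$, $\theta_n\to0$, and $\sum_{n:\,i(n)=i}\theta_n=\infty$ for each $i\in\Gamma$.
- $(I_5)$ $\tau(n)\in\{1,\dots,n\}$ and $\tau(n)\to\infty$.

For $\Gamma=N$, one may take $\theta_n=n^{-1/2}$ and $\tau(n)=n$, and let $2^{i(n)-1}$ be the largest power of $2$ dividing $n$.

An *evaluation* of the $i$th member at $y$ supplies one arbitrary element of the following set $G_i(y)$. For $i\in\Gamma_1$,
$$G_i(y)=\begin{cases}\{a/\max(1,\|a\|):a\in A_iy\},&y\in D(A_i),\\ \{g\in X^*:\|g\|=1,\ \langle y-v,g\rangle\ge0\text{ for all }v\in D(A_i)\},&y\notin D(A_i).\end{cases}$$
For $i\in\Gamma_2\cup\Gamma_3$ and $y\notin F_i$, put
$$G_i(y)=\left\{\frac{jy-jB_iy}{\|jy-jB_iy\|}\right\},\qquad d_i(y)=\frac{\phi(y,B_iy)}{2\|jy-jB_iy\|}.$$
For such $i$ and $y\in F_i$, put $G_i(y)=\{0\}$ and $d_i(y)=0$.

Accuracy is measured by the residuals
$$\rho_i(x)=\begin{cases}\inf\{\max(\|x-u\|,\|b\|):u\in X,\ b\in A_iu\},&i\in\Gamma_1,\\ \inf\{\|x-y\|+d_i(y):y\in X\},&i\in\Gamma_2,\\ \operatorname{dist}(x,F_i),&i\in\Gamma_3.\end{cases}$$
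In Hilbert space these are familiar quantities. For $i\in\Gamma_1$ we have $\rho_i(x)\le\|x-(I+A_i)^{-1}x\|\le3\rho_i(x)$. For $i\in\Gamma_2$ with $B_i$ non-expansive, we have $\rho_i(x)=\frac12\|x-B_ix\|$.

**Lemma 3.1** *Assume $(I_1)$ and $(I_2)$, and let $i\in\Gamma$.*

1. *$F_i$ is closed and convex, and each $G_i(y)$ is a non-empty subset of the unit ball of $X^*$. If $p\in F_i$ and $g\in G_i(y)$, then $\langle y-p,g\rangle\ge0$. For $i\notin\Gamma_1$, one even has $\langle y-p,g\rangle\ge d_i(y)$.*
2. *$\rho_i(x)=0$ if and only if $x\in F_i$.*

*Proof* Let $i\in\Gamma_1$. By maximality, $F_i$ is the set of $v$ such that $\langle y-v,a\rangle\ge0$ whenever $a\in A_iy$. If $y\notin D(A_i)$, then separating $y$ from $\operatorname{int}D(A_i)$ and using Lemma 2.2(2) shows that $G_i(y)\ne\emptyset$. This gives (1), and (2) holds because the graph of $A_i$ is closed.

Let $i\notin\Gamma_1$. By (2.1),
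$$\phi(v,B_iy)\le\phi(v,y)\iff2\langle y-v,jy-jB_iy\rangle\ge\phi(y,B_iy).$$
Every $v\in F_i$ satisfies this for all $y$. Conversely, if $v$ satisfies it for $y=v$, then $\phi(v,B_iv)=0$, so $v\in F_i$ by Lemma 2.4. This gives (1), and also (2) for $i\in\Gamma_3$.

Finally, let $i\in\Gamma_2$ and $\rho_i(x)=0$. There are $y_n\to x$ with $d_i(y_n)\to0$. The sequence $\{B_iy_n\}$ is bounded, since $(\|p\|-\|B_iy_n\|)^2\le\phi(p,y_n)$ for $p\in F_i$. Thus $\phi(y_n,B_iy_n)\to0$. Lemma 2.4 and the closedness condition give $x\in F_i$. The converse is clear. □

The next inequality takes the place of the resolvent.

**Lemma 3.2** *Assume $(I_1)$ and $(I_2)$. For each $i\in\Gamma$ and each bounded set $S\subset X$ there is a constant $K_i$ with the following property. Let $x\in S$ and $\varepsilon>0$. Suppose that finitely many $g_l\in G_i(y_l)$ and $\mu_l\ge0$, with $\sum\mu_l=1$, satisfy*
$$\|y_l-x\|\le\varepsilon,\qquad\Bigl\|\sum_l\mu_lg_l\Bigr\|\le\varepsilon,\qquad\sum_l\mu_l\langle y_l-x,g_l\rangle\le\varepsilon^2.\tag{3.1}$$
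*Then $\rho_i(x)\le K_i\varepsilon$.*

*Proof* The function $\rho_i$ is 1-Lipschitz, hence bounded on $S$, so we may assume $\varepsilon\le1$. By (3.1),
$$\sum_l\mu_l\langle y_l-z,g_l\rangle\le\varepsilon^2+\varepsilon\|x-z\|\qquad\text{for all }z\in X.\tag{3.2}$$

*Case 1: $i\in\Gamma_1$.* By Lemma 2.2(2), there is a ball $\mathbb B(w,r)\subset D(A_i)$ on which all values of $A_i$ have norm at most some $M$. Let $S\subset\mathbb B(w,R)$. Take $b\in A_iu\cap J(x-u)$ and put $\rho=\|x-u\|=\|b\|$. Then $\rho_i(x)\le\rho$, and we may assume $\rho>2\varepsilon$.

For $a_0\in A_iw$ we have
$$0\le\langle u-w,b-a_0\rangle\le(R+M)\rho+RM-\rho^2,$$
so $\rho\le R_1:=2(R+M)$. Put
$$M_1=M(1+R+r),\qquad t=\frac{\rho^2}{8(M_1+R_1^2)},\qquad\kappa=\min\Bigl\{\frac14,\frac r{8(M_1+R_1^2)}\Bigr\},$$
and let $z=(1-t)u+tw$. Then $t\le1/8$ and $\|x-z\|\le\rho+tR\le2\rho$. We claim that
$$\langle y-z,g\rangle\ge\kappa\rho^2\qquad\text{whenever }\|y-x\|\le\varepsilon\text{ and }g\in G_i(y).\tag{3.3}$$

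If $y\notin D(A_i)$, then $\langle y-u,g\rangle\ge0$ and $\langle y-w,g\rangle\ge r$. Hence $\langle y-z,g\rangle\ge tr\ge\kappa\rho^2$.

If $a\in A_iy$, monotonicity gives
$$\langle y-u,a\rangle\ge\langle y-u,b\rangle\ge\rho^2-\varepsilon\rho\ge\rho^2/2.$$
It also gives $\langle y-w-v,a\rangle\ge-M_1$ for all $\|v\|\le r$, that is, $\langle y-w,a\rangle\ge r\|a\|-M_1$. Consequently
$$\langle y-z,a\rangle\ge\tfrac7{16}\rho^2-\tfrac18\rho^2+tr\|a\|\ge\kappa\rho^2\max(1,\|a\|).$$
This proves (3.3). Now (3.2) yields $\kappa\rho^2\le\varepsilon^2+2\varepsilon\rho\le3\varepsilon\rho$, so $\rho_i(x)\le3\varepsilon/\kappa$.

*Case 2: $i\in\Gamma_2$.* Fix $p\in F_i$ and take $z=p$ in (3.2). By Lemma 3.1, $d_i(y_l)\le\varepsilon(1+\|x-p\|)$ for some $l$. Hence $\rho_i(x)\le\varepsilon(2+\|x-p\|)$.

*Case 3: $i\in\Gamma_3$.* Let $\mathbb B(w,r)\subset F_i$ and $S\subset\mathbb B(w,R)$. If some $y_l$ lies in $F_i$, then $\rho_i(x)\le\varepsilon$. Otherwise $\|g_l\|=1$, so $\langle y_l-w,g_l\rangle\ge r$ for all $l$ by Lemma 3.1. Then (3.2) gives $r\le\varepsilon(1+R)$, and $\rho_i(x)\le R\le R(1+R)\varepsilon/r$. □

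**Theorem 3.3** *Assume $(I_1)$–$(I_5)$, and consider the scheme*
$$\begin{cases}
x_1\in X,\qquad U_1=X,\qquad s_{1,i}=0\in X^*\quad(i\in\Gamma),\\
y_n=x_{\tau(n)}-J^{-1}s_{n,i(n)}+e_n,\\
g_n\in G_{i(n)}(y_n),\\
s_{n+1,i(n)}=(1-\theta_n)s_{n,i(n)}+\theta_ng_n,\qquad s_{n+1,i}=s_{n,i}\quad(i\ne i(n)),\\
U_{n+1}=\{v\in U_n:\langle v-y_n,g_n\rangle\le0\},\\
V_{n+1}=\{v\in U_{n+1}:\|x_1-v\|^2\le\|P_{U_{n+1}}(x_1)-x_1\|^2+\lambda_{n+1}\},\\
x_{n+1}\in V_{n+1},\quad n\in N.
\end{cases}\tag{3.4}$$
*The scheme is well defined, and $x_n\to P_F(x_1)$ for all choices of $g_n$ and $x_{n+1}$.*

*Proof* There are four steps. Put $D=\operatorname{dist}(x_1,F)$ and $D_n=\operatorname{dist}(x_1,U_n)$.

*Step 1. The scheme is well defined.*

By Lemma 3.1 and induction, $g_n$ exists, $\|s_{n,i}\|\le1$, and $U_n$ is a closed convex set containing $F$. The set $V_{n+1}$ contains $P_{U_{n+1}}(x_1)$.

*Step 2. $x_n\to\bar x$ for some $\bar x\in\bigcap_nU_n$ with $\|\bar x-x_1\|\le D$.*

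The numbers $D_n$ increase to a limit $D_\infty\le D$, and $\|x_n-x_1\|\to D_\infty$ by $(I_3)$. For $n\ge k$, the midpoint of $x_n$ and $x_k$ lies in $U_k$. Hence
$$\|(x_n-x_1)+(x_k-x_1)\|\ge2D_k.$$
By uniform convexity, $\{x_n\}$ is a Cauchy sequence, and its limit has the stated properties.

*Step 3. For each $i$, we have $s_{n,i}\to0$, and $y_n\to\bar x$ along $N_i=\{n:i(n)=i\}$.*

For $n\in N_i$ we have $J^{-1}s_{n,i}=x_{\tau(n)}-y_n+e_n$. Lemma 2.5 gives
$$\|s_{n+1,i}\|^2\le(1-\theta_n)\|s_{n,i}\|^2+2\theta_n\langle x_{\tau(n)}-y_n,g_n\rangle+\theta_n\bigl(2\|e_n\|+\omega(\theta_n)\bigr).\tag{3.5}$$
Since $\bar x\in U_{n+1}$,
$$\langle x_{\tau(n)}-y_n,g_n\rangle\le\langle x_{\tau(n)}-\bar x,g_n\rangle\le\|x_{\tau(n)}-\bar x\|\to0.$$
The vector $s_{n,i}$ changes only at the steps in $N_i$. So Lemma 2.3, applied along $N_i$, gives $s_{n,i}\to0$. The assertion about $y_n$ follows.

*Step 4. $\bar x=P_F(x_1)$.*

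Fix $i\in\Gamma$ and $\varepsilon\in(0,1)$. Choose $n_0$ such that $\|y_l-\bar x\|\le\varepsilon^2$ for all $l\in N_i$ with $l\ge n_0$. For large $n$,
$$s_{n,i}=\pi_ns_{n_0,i}+(1-\pi_n)\bar g_n,\qquad\pi_n=\prod_{l\in N_i,\ n_0\le l<n}(1-\theta_l),$$
where $\bar g_n$ is a convex combination of the corresponding $g_l$. By $(I_4)$ we have $\pi_n\to0$, so Step 3 gives $\|\bar g_n\|\le\varepsilon$ for large $n$.

Thus (3.1) holds with $x=\bar x$. Lemma 3.2 with $S=\{\bar x\}$ gives $\rho_i(\bar x)\le K_i\varepsilon$. Since $\varepsilon$ and $i$ were arbitrary, $\bar x\in F$ by Lemma 3.1. Together with $\|\bar x-x_1\|\le D$, this shows that $\bar x=P_F(x_1)$. □

For the rate, we specialize $(I_3)$–$(I_5)$ as follows.

- $(I_6)$ For $k\in N$ and $k^2\le n<(k+1)^2$, we have $\theta_n=1/k$ and $\tau(n)=k^2$. For each $i\in\Gamma$ there is $T_i\in N$ such that $i$ occurs among any $T_i$ consecutive terms of $\{i(n)\}$. For some $\Lambda>0$, we have $\|e_n\|\le\Lambda n^{-1/q}$ and $0\le\lambda_n\le\Lambda n^{-1/2}$.

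The sequence $i(n)$ given after $(I_5)$ has $T_i=2^i$. Under $(I_6)$ only the iterates $x_{k^2}$ are used, so $n$ evaluations require about $\sqrt n$ projections.

Put
$$\sigma_{k,i}=\max\{\|s_{n,i}\|:k^2\le n\le(k+1)^2\}.$$
For $m\in N$, let $k(m)$ minimize $\sum_{i\in\Gamma}2^{-i}(\sigma_{k,i}/T_i)^q$ over $m\le k\le2m$, and put $z_m=x_{k(m)^2}$. The sum has only finitely many non-zero terms. The point $z_m$ is known after $(2m+1)^2-1\le8m^2$ evaluations.

**Theorem 3.4** *Let $X$ be $q$-uniformly convex with constant $c$, and assume $(I_2)$ and $(I_6)$. Then $z_m\to P_F(x_1)$, and*
$$\rho_i(z_m)\le C_i\,m^{-1/q}\qquad\text{for all }i\in\Gamma,\ m\in N.$$
*Thus every residual is $O(n^{-1/(2q)})$ after $n$ evaluations. The constant $C_i$ depends only on $c,q,\Lambda,i,T_i$, an upper bound for $\operatorname{dist}(x_1,F)$, and, where they occur, the numbers $r$, $M$ and $\|w-x_1\|$ from the proof of Lemma 3.2.*

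*Proof* Condition $(I_6)$ implies $(I_3)$–$(I_5)$, so convergence follows from Theorem 3.3. The estimate takes four steps. Below, $C$ and $C_0$ depend only on $c,q,\Lambda$ and a bound for $D$, and $C$ may change from line to line. Put
$$\xi_k=x_{k^2},\qquad\Delta_k=\|\xi_{k+1}-\xi_k\|,\qquad N_{k,i}=\{n\in N_i:k^2\le n<(k+1)^2\}.$$
For $k\ge T_i$ we have $|N_{k,i}|\ge\lfloor(2k+1)/T_i\rfloor\ge k/T_i$.

*Step 1. $\sum_{k=m}^{2m}\Delta_k^q\le C$.*

Let $R=(D_{(k+1)^2}^2+\Lambda/k)^{1/2}$. Both $\xi_k$ and $\xi_{k+1}$ lie in $U_{k^2}\cap\mathbb B(x_1,R)$. Considering their midpoint, we get $D_{k^2}\le R(1-c(\Delta_k/R)^q)$. Therefore
$$c\Delta_k^q\le R^{q-1}(R-D_{k^2})\le(D^2+\Lambda)^{(q-2)/2}\bigl(D_{(k+1)^2}^2-D_{k^2}^2+\Lambda/k\bigr).$$
Now sum over $k$ and use $\sum_{k=m}^{2m}1/k\le2$.

*Step 2. An estimate for $k^2\le n\le(k+1)^2$.*

Fix $i$. Write $s_n=s_{n,i}$ and $\alpha_k=\|s_{k^2}\|$. By (3.5), Lemma 2.5 and $(I_6)$, there is $C_0$ such that, with $W_k=C_0k^{-2/q}$,
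$$\|s_{n+1}\|^2\le\Bigl(1-\frac1k\Bigr)\|s_n\|^2+\frac2k\langle\xi_k-y_n,g_n\rangle+\frac{W_k}k,\qquad n\in N_{k,i}.\tag{3.6}$$
Put $v=\xi_k-\xi_{k+1}$ and $t_n=\|s_n\|^2-2\langle v,s_n\rangle-W_k$.

For $n\in N_{k,i}$ we have $\xi_{k+1}\in U_{n+1}$, and so $\langle\xi_k-y_n,g_n\rangle\le\langle v,g_n\rangle$. Then (3.6) and the recursion for $s_n$ give $t_{n+1}\le(1-1/k)t_n$. At the other steps, $t_{n+1}=t_n$. Hence
$$t_n\le\pi_nt_{k^2},\qquad\pi_n=\prod_{l\in N_{k,i},\ l<n}(1-1/k).$$
Moreover, $t_{k^2}\le(\alpha_k+\Delta_k)^2$ and $t_n\ge(\|s_n\|-\Delta_k)^2-\Delta_k^2-W_k$. It follows that
$$\|s_n\|\le\sqrt{\pi_n}\,\alpha_k+\nu_k,\qquad\nu_k:=3\Delta_k+\sqrt{W_k}.\tag{3.7}$$

*Step 3. $\sigma_{k(m),i}\le C\,2^{i/q}T_i\,m^{-1/q}$.*

For $k\ge T_i$ we have $\sqrt{\pi_{(k+1)^2}}\le e^{-1/(2T_i)}\le1-1/(4T_i)$. So (3.7) gives
$$\alpha_{k+1}\le\Bigl(1-\frac1{4T_i}\Bigr)\alpha_k+\nu_k,\qquad\sigma_{k,i}\le\alpha_k+\nu_k.$$
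Let $m\ge T_i$, and let $|\cdot|_q$ be the $\ell_q$ norm over $m\le k\le2m$. By Step 1, $|\nu|_q\le C$. Since $\alpha_m\le1$, Minkowski's inequality gives
$$|\alpha|_q\le1+\Bigl(1-\frac1{4T_i}\Bigr)|\alpha|_q+|\nu|_q.$$
Thus $|\alpha|_q\le CT_i$, and
$$\sum_{k=m}^{2m}(\sigma_{k,i}/T_i)^q\le C.$$
For $m<T_i$ this sum is at most $1$, because $\sigma_{k,i}\le1$. Multiply by $2^{-i}$ and sum over $i$. The choice of $k(m)$ then gives $\sum_i2^{-i}(\sigma_{k(m),i}/T_i)^q\le C/m$, which proves the claim.

*Step 4. The residual estimate.*

Let $m\ge T_i$, $k=k(m)$, $\sigma=\sigma_{k,i}$ and $L=|N_{k,i}|$, so that $k/L\le T_i$. For $n\in N_{k,i}$,
$$\|y_n-\xi_k\|\le\sigma+\Lambda k^{-2/q}\qquad\text{and}\qquad g_n=s_n+k(s_{n+1}-s_n).$$
Sum the last identity and (3.6) over $N_{k,i}$. The differences telescope, and we obtain
$$\Bigl\|\frac1L\sum_{n\in N_{k,i}}g_n\Bigr\|\le(1+2T_i)\sigma,\qquad\frac1L\sum_{n\in N_{k,i}}\langle y_n-\xi_k,g_n\rangle\le\frac{T_i\sigma^2+W_k}2.$$
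By Step 3, (3.1) holds with $x=z_m$, equal weights, and $\varepsilon=C\,2^{i/q}T_i^2m^{-1/q}$. Apply Lemma 3.2 with $S=\mathbb B(x_1,\sqrt{D^2+\Lambda})$. The values $m<T_i$ are covered by enlarging $C_i$, since $\rho_i(z_m)\le\operatorname{dist}(z_m,F)\le C$. □

We turn to the lower bound. A *method with $n$ evaluations* of a convex function $h$ chooses $n$ points of $X$ one after another. At each it receives the value of $h$ and one subgradient, and finally it returns a point $x\in X$. Its choices may depend in any way on the earlier answers, and measurably on a random seed.

**Theorem 3.5** *Let $X$ be reflexive, $q\ge2$, $n\in N$ and $d=16n$. Suppose that $f_0,\dots,f_d\in X^*$ satisfy*
$$\tfrac12\|t\|_{q'}\le\Bigl\|\sum_{l=0}^dt_lf_l\Bigr\|\le\|t\|_{q'}\qquad\text{for all }t\in\mathbb R^{d+1},\tag{3.8}$$
*and put $A_2=\partial|f_0|$. For every method with $n$ evaluations, even one that knows $f_0,\dots,f_d$, there are a convex 2-Lipschitz function $h$ on $X$ and a selection of $A_1=\partial h$ such that:*

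1. *$A_1$ and $A_2$ have a common zero in $\mathbb B(0,1)$;*
2. *with probability at least $3/8$, the returned point satisfies $\max\{\rho_1(x),\rho_2(x)\}\ge\frac1{17}n^{-1/(2q)}$.*

*Proof* Put $\gamma=\frac12d^{-1/q}$ and $\beta=\sqrt\gamma\le1$. For $\eta\in\{-1,1\}^d$ define
$$f(y)=\max_{1\le l\le d}\eta_l\langle y,f_l\rangle,\qquad h(y)=\max\{f(y)+\beta\langle y,f_0\rangle,\,-\gamma\}.$$
Then $h$ is convex and 2-Lipschitz. We proceed in three steps.

*Step 1. Assertion (1) holds for every $\eta$.*

By (3.8) and Hölder's inequality, the functional $\sum_{l\ge0}t_lf_l\mapsto-\gamma\sum_{l\ge1}\eta_lt_l$ has norm at most $2\gamma d^{1/q}=1$. By the Hahn–Banach theorem and reflexivity, it is represented by some $p\in\mathbb B(0,1)$. Then $\langle p,f_0\rangle=0$ and $h(p)=-\gamma$. So $p$ minimizes both $|f_0|$ and $h$.

*Step 2. For some $\eta$, the set $L=\{l\ge1:\eta_l\langle x,f_l\rangle\ge0\}$ has at least $d/4$ elements with probability at least $3/8$.*

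We first define the selection. Given $y$, order $1,\dots,d$ by decreasing $|\langle y,f_l\rangle|$, breaking ties by index. Inspect the signs $\eta_l$ in this order, and stop at the first $l$ with $\eta_l\langle y,f_l\rangle\ge0$. This $l$ attains the maximum defining $f(y)$. If there is no such $l$, all signs have been inspected, and we let $l$ be the least maximizing index.

Select the subgradient $\eta_lf_l+\beta f_0$ if $h(y)>-\gamma$, and $0$ otherwise. Both $h(y)$ and this subgradient are determined by $y$ and the inspected signs.

Now fix the seed, and let the signs be independent and uniformly distributed. Given all earlier inspections, a sign inspected for the first time is uniform. It therefore ends the current inspection with probability at least $1/2$. So each evaluation inspects at most two new signs in expectation. By Markov's inequality, with probability at least $3/4$, at least $8n$ signs are never inspected.

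Given all inspections, $x$ is determined and the remaining signs are independent and uniform. Reversing all of them preserves their distribution. Hence, with conditional probability at least $1/2$, at least half of their indices belong to $L$. Thus $|L|\ge4n=d/4$ with probability at least $3/8$. Averaging over the seed, we find one $\eta$ with the required property.

*Step 3. If $|L|\ge d/4$, then $\max\{\rho_1(x),\rho_2(x)\}\ge\beta/6$.*

We have $|L|^{-1/q}\le2d^{-1/q}=4\gamma\le4\beta$. So (3.8) gives, for every $u\in X$,
$$f(u)\ge\frac1{|L|}\sum_{l\in L}\eta_l\langle u-x,f_l\rangle\ge-|L|^{-1/q}\|u-x\|\ge-4\beta\|u-x\|.$$
Suppose that both residuals are smaller than $\beta/6$. Off the kernel of $f_0$, the values of $A_2$ have norm $\|f_0\|\ge1/2$. Hence the distance from $x$ to that kernel is less than $\beta/6$, and $|\langle x,f_0\rangle|<\beta/6$.

There are also $u$ and $b\in\partial h(u)$ with $\|u-x\|<\beta/6$ and $\|b\|<\beta/6$. Then
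$$f(u)+\beta\langle u,f_0\rangle>-\tfrac46\beta^2-\tfrac26\beta^2=-\gamma.$$
Thus $h=f+\beta f_0$ near $u$, and $b=\beta f_0+\sum_{l\ge1}t_lf_l$ for some numbers $t_l$. By (3.8), $\|b\|\ge\beta/2$, a contradiction.

Finally, $16^{1/(2q)}\le2$ gives $\beta/6\ge n^{-1/(2q)}/(12\sqrt2)\ge n^{-1/(2q)}/17$. □

**Corollary 3.6** *Let $X$ be infinite-dimensional. Suppose that either $X$ is 2-uniformly convex and $q=2$, or $X=L^q$ with $2<q<\infty$. Consider all pairs of maximal monotone operators with domain $X$, values of norm at most $2$, and a common zero in $\mathbb B(0,1)$. Among randomized methods using $n$ values of these operators, the best worst-case value of $\mathbb E\max\{\rho_1(x),\rho_2(x)\}$ lies between two positive multiples of $n^{-1/(2q)}$. The points $z_m$ obtained from (3.4) attain this order.*

*In particular, this holds in every infinite-dimensional $L^r$, $1<r<\infty$, with $q=\max\{2,r\}$.*

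*Proof* For the upper bound, use Theorem 3.4 with $x_1=0$, alternating indices, $e_n=0$, $\lambda_n=0$ and $m=\lfloor\sqrt{n/8}\rfloor$. For $n<8$, return $0$. The constants are uniform over the class, since in Lemma 3.2 we may use the ball $\mathbb B(0,1)$ and $M=2$.

For the lower bound, it suffices to verify (3.8) for every $d$. If $q=2$, this is Dvoretzky's theorem [22] applied to $X^*$. If $X=L^q$, take disjointly supported unit vectors in $L^{q'}$. □

**Corollary 3.7** *Let $X$ be uniformly convex and smooth. For $i\in N$, let $A_i$ be maximal monotone with arbitrary domain and let $B_i$ be weakly relatively non-expansive. Suppose that $F=\bigcap_i(A_i^{-1}0\cap\mathrm{Fix}(B_i))\ne\emptyset$. Replace each $A_i$ whose domain is not solid by the mapping $(J+A_i)^{-1}J$, and list the resulting operators and mappings in one family. Then $(I_2)$ holds, and under $(I_3)$–$(I_5)$ scheme (3.4) converges strongly to $P_F(x_1)$.*

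*Proof* Put $Q=(J+A_i)^{-1}J$. Then $\mathrm{Fix}(Q)=A_i^{-1}0$ and $Jy-JQy\in A_iQy$. For $p\in A_i^{-1}0$, (2.1) and monotonicity give
$$\phi(p,y)=\phi(p,Qy)+\phi(Qy,y)+2\langle Qy-p,Jy-JQy\rangle\ge\phi(p,Qy).$$
Let $y_n\to x$ and $Qy_n\to x$. Since $J$ is norm-to-weak continuous in a smooth reflexive space [16], $Jy_n-JQy_n$ tends weakly to $0$. Passing to the limit in the monotonicity inequality and using maximality, we get $0\in A_ix$. So $Q$ is weakly relatively non-expansive, and Theorem 3.3 applies. □

**Proposition 3.8** *Let $X$ be the Euclidean plane.*

1. *No deterministic method using values of $B$ converges to a fixed point for every relatively quasi-non-expansive $B$.*
2. *No deterministic method using values of $A$ on $D(A)$, and arbitrary separating functionals off $D(A)$, converges to a zero for every maximal monotone $A$ with closed convex domain and $A^{-1}0\ne\emptyset$.*

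*Proof* Start with $K_0=[0,1]$. When the method asks about a new point $y=(y',y'')$ at step $n$, choose a non-degenerate closed interval $K_n\subset K_{n-1}$ not containing $y''$. Let $t$ be the point of $K_n$ nearest to $y''$.

In case (1), answer $By=(y',t)$. In case (2), answer that $y\notin D(A)$ and supply the functional $(0,\operatorname{sign}(y''-t))$. A repeated question receives its earlier answer and leaves the interval unchanged.

Take $t_*\in\bigcap_nK_n$ and put $\ell=\mathbb R\times\{t_*\}$. No queried point lies on $\ell$. Let $p\in\ell$ be arbitrary.

In case (1), define $By=p$ at all points that were never queried. Then $\mathrm{Fix}(B)=\{p\}$ and $\|By-p\|\le\|y-p\|$ for all $y$. In case (2), let $A$ be the subdifferential of the function equal to $\frac12\|y-p\|^2$ on $\ell$ and to $+\infty$ elsewhere. Then $D(A)=\ell$ and $A^{-1}0=\{p\}$.

In both cases the answers are valid for every $p\in\ell$, whereas the sequence produced by the method has at most one limit. □

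**Remark 3.9** The class $\Gamma_3$ contains mappings on which (1.1) fails. On $X=\mathbb R$, let $Bx=x$ for $x\le0$, $Bx=0$ for $0<x\le1$, and $Bx=(x+1)/2$ for $x>1$. Run (1.1) from $x_1=2$ with $A_i=0$, $B_i=B$, $\alpha_n=\beta_n=e_n=0$ and exact projections. Then $x_{n+1}=(3x_n+1)/4\to1\notin\mathrm{Fix}(B)$. By Theorem 3.3, scheme (3.4) converges to the nearest fixed point $0$.

**Remark 3.10** As printed, Theorem 3.1 of [1] needs a further condition on the weights, such as $\inf_na_{n,i}>0$ for each $i$. To see this, take $X=\mathbb R$, $A_1x=x$, $A_i=0$ for $i\ge2$, and $B_i=I$. Let $r_{n,i}=1$, $\alpha_n=\beta_n=e_n=0$, $a_{n,1}=2^{-n}$ and $x_1=1$. With exact projections, (1.1) gives $x_{n+1}=(1-2^{-n-2})x_n$. The limit is positive, although $F=\{0\}$. In (3.4), the corresponding requirement is the divergence of the series in $(I_4)$.

**Remark 3.11** Theorems 3.4 and 3.5 count operator evaluations only, and not the work of projecting onto the polyhedra $U_n$. They concern residuals, and no rate is claimed for $\|x_n-P_F(x_1)\|$. The lower bound does not cover methods that are given exact resolvents of $A_1$.
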